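\documentclass[letterpaper, 10pt, journal, twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\given}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\LARGE Exact Quantization and a Threshold for Linear Signaling\\
in the Infinite Witsenhausen Chain with State Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multistage Witsenhausen problem of Zhu and Ba\c{s}ar with
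identical stages, each with noise variance $R$, effort weight $k^2$ and
state weight $c>0$, and let the number of stages tend to infinity. The best
linear cost then tends to $k^2P_0$, the price of cancelling an initial
state of variance $P_0$ at the first stage. We ask when nonlinear policies
do better. The unrestricted value converges to that of an infinite-horizon
problem in which the cost is finite only if the first controller is an
exact quantizer of finite entropy. Conversely, memoryless controllers can
bring any square-integrable lattice-valued state to zero at finite total
cost, by storing a statistical test in the state. Cancellation is optimal
in the limit problem precisely when $P_0$ does not exceed a threshold. For
$c\ge k^2$ we prove that the threshold equals $R(1+c/(2k^2))^2$. As
$c/k^2\to0$ it is of exact order $R\log\log(k^2/c)/\log(k^2/c)$, and for
every fixed $P_0/R$ the ratio of the limiting linear value to the limiting
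optimal value diverges. The lower bounds hold over all Borel policies and
are obtained by following the heaviest atom of the state distribution.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} Witsenhausen's counterexample \cite{Wit68}, a
controller that knows the state can help a noisy successor by gathering the
state into separated clusters. Quantizers are therefore the usual source of
good policies \cite{MitSah99,GPS13}. They are never optimal, however: Wu
and Verd\'u \cite{WuVer11} proved that the optimal first-stage map is
strictly increasing.

Zhu and Ba\c{s}ar \cite{ZhuBas26} have extended the problem to a chain of
$N$ memoryless controllers, with weights on the intermediate states, and
have computed the best cost under linear signaling. In a three-stage
example they observe that a small state weight already displaces the linear
policy that shares the work between stages. In a long chain this effect
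becomes complete. However small the state weight is, the best linear policy
leaves asymptotically all the work to the first controller, which cancels
the state. This raises the question studied here: \emph{when every state is
charged for and the chain is long, are the later controllers of any use?}

For two stages, Lu and Li \cite{LuLi26} have determined exactly when linear
policies are optimal, and they name the multistage case as a direction for
further work. Their necessary condition comes from moving a far tail of the
state to one detectable point, and we borrow this device in
Proposition~\ref{prop:tail}. Their sufficient condition compares Fisher
information with a transport distance; ours rests on a different argument.
Etesami and Touri \cite{EteTou27} show that nonaffine optimal first
controllers have no closed form. Over long horizons, Lipsa and Martins
\cite{LipMar11} found a two-valued policy that beats the affine ones in a
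different memoryless problem, and Park and Sahai \cite{ParSah13} obtained
constant-factor approximations for a two-controller average-cost problem.
For the present chain, the lower bound in \cite{ZhuBas26} is the
full-information value, which does not depend on the noise. Our later
controllers resemble the finite-memory tests of Cover \cite{Cov69}, who
used increasingly rare observations to drive the error probability to zero;
see \cite{TTW08} on how slowly such errors decay. Here the only memory is
the state, and both writing to it and keeping it nonzero are charged for.

We treat identical stages with a positive state weight, in the limit
$N\to\infty$. In contrast with the two-stage problem, the optimal first
controller of the limit problem is always an exact quantizer. A single
level, that is, cancellation, is optimal if and only if the initial
variance is at most a threshold. We find this threshold in closed form when
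the state weight is at least the effort weight, and up to universal
constants when it is much smaller. For every signal-to-noise ratio, linear
signaling loses an unbounded factor as the state weight vanishes, although
in Witsenhausen's original problem it is optimal whenever $P_0\le R/4$
\cite{LuLi26}.

Section~\ref{sec:model} gives the model and its limit,
Section~\ref{sec:threshold} studies the threshold, and
Section~\ref{sec:conclusions} lists what remains open.

\section{The Long Chain and Its Infinite-Horizon Counterpart}
\label{sec:model}

We use the dynamics and information pattern of \cite{ZhuBas26}, with the
same parameters at all stages.

\begin{assumption}\label{ass:prim}
The variables $X_0\sim\Normal(0,P_0)$ and $V_i\sim\Normal(0,R)$, $i\ge1$,
are independent. The constants $P_0$, $R$, $k$, $c$ and the terminal weight
$c_{\mathrm f}$ are positive and do not depend on the horizon.
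\end{assumption}

\begin{definition}[The chain]\label{def:model}
A policy is a sequence of Borel maps $\gamma_i:\R\to\R$. It generates
$X_i=X_{i-1}+U_i$, where $U_1=\gamma_1(X_0)$ and
\[
  U_i=\gamma_i(Y_i),\quad Y_i=X_{i-1}+V_{i-1},\quad i\ge2 .
\]
Its finite- and infinite-horizon costs are
\begin{align*}
  J_N&=\textstyle\sum_{i=1}^{N-1}\E[k^2U_i^2+cX_i^2]
        +c_{\mathrm f}\E[X_N^2],\\
  J_\infty&=\textstyle\sum_{i=1}^{\infty}\E[k^2U_i^2+cX_i^2],
\end{align*}
with infima $J_N^*$ and $J_\infty^*$. The linear benchmark $J_{L,N}^*$ is
the infimum of $J_N$ over policies with $\gamma_i(y)=-a_iy$ for $i<N$.
\end{definition}

Assumption~\ref{ass:prim} is in force throughout. Dividing states by
$\sqrt R$ and costs by $k^2R$, \emph{we take $R=k=1$} unless original units
are mentioned. The weight $c$ then stands for $c/k^2$, and $X_0=\sigma Z$
with $Z$ standard normal and $\sigma^2=P_0/R$. We write $P_i:=\E[X_i^2]$,
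$\varphi$ for the standard normal density, $Q$ for its upper tail, and
$[y]_h$ for a point of $h\Z$ nearest to $y$. Logarithms are natural. We
often use
\begin{equation}
  Q(s+h)\le Q(s)e^{-hs-h^2/2},\quad sQ(s)\le\varphi(s),
  \label{eq:Q}
\end{equation}
valid for $s,h\ge0$. \emph{Cancellation} is the policy $U_1=-X_0$, $U_i=0$
for $i\ge2$. It costs $\sigma^2$ at every horizon.

\begin{proposition}[Collapse of the linear class]\label{prop:linear}
$J_{L,N}^*\to\sigma^2$ as $N\to\infty$.
\end{proposition}

\begin{IEEEproof}
Cancellation gives $J_{L,N}^*\le\sigma^2$. Under linear signaling,
$P_i=(1-a_i)^2P_{i-1}+a_i^2\ge P_{i-1}/(1+P_{i-1})$ for $2\le i<N$.
Therefore
\[
  J_N\ge\bigl(\sigma-\sqrt{P_1}\bigr)^2
  +c\sum_{i=1}^{N-1}\frac{P_1}{1+(i-1)P_1}.
\]
The sum increases with $P_1$ and diverges with $N$ for each $P_1>0$. Thus
$J_N\le\sigma^2$ forces $P_1\to0$, and the first term tends to $\sigma^2$.
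\end{IEEEproof}

The divergence in this proof is not confined to Gaussian states. Let $H(X)$
denote Shannon entropy, defined as the supremum of $H(f(X))$ over Borel $f$
with finite range. It is infinite unless $X$ is discrete.

\begin{theorem}[Existence and quantization]\label{thm:exist}
The infimum $J_\infty^*$ is attained, and $J_N^*\to J_\infty^*$. Every
policy with $J_\infty<\infty$ satisfies
\begin{equation}
  2H(X_i)\le\textstyle\sum_{j\ge i}P_j<\infty,\qquad i\ge1 .
  \label{eq:entropy}
\end{equation}
Under every optimal policy, $X_1$ is discrete and is almost surely a
nondecreasing function of $X_0$.
\end{theorem}

\begin{IEEEproof}
If $J_\infty<\infty$, then $P_N\to0$ and $J_N\to J_\infty$. Hence
$\limsup J_N^*\le J_\infty^*$. It remains to find a policy with
$J_\infty\le\liminf J_N^*$.

Take $N$-stage policies whose costs tend to this lower limit along a
subsequence. For fixed $i$, their actions $U_i^N$ have bounded second
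moments. Along a further subsequence, $(X_0,U_1^N,V_1,U_2^N,\ldots)$
therefore converges in finite-dimensional distributions. In the limit,
$V_{i-1}$ is standard normal and independent of $X_{i-1}$. For $i\ge2$ and
bounded continuous $f$, put
\[
  f_N(y):=\frac{\E[f(X_{i-1}^N)\varphi(y-X_{i-1}^N)]}
               {\E[\varphi(y-X_{i-1}^N)]} .
\]
Numerator and denominator converge pointwise and are uniformly Lipschitz,
and the limiting denominator is positive. So the uniformly bounded
functions $f_N$ converge locally uniformly to
$\E[f(X_{i-1})\given Y_i=y]$. For bounded continuous $g$, the identity
\[
  \E[f(X_{i-1}^N)g(Y_i^N,U_i^N)]=\E[f_N(Y_i^N)g(Y_i^N,U_i^N)]
\]
thus passes to the limit, where it says that $U_i$ and $X_{i-1}$ are
conditionally independent given $Y_i$. Let each controller draw its action
from the limiting conditional law given its observation, using an
independent random seed. By induction, this reproduces the limiting law of
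each pair $(X_{i-1},U_i)$. By Fatou's lemma its infinite-horizon cost is at
most $\liminf J_N^*$. By Fubini's theorem, some fixed value of the seeds
does at least as well, which gives the required policy.

For \eqref{eq:entropy}, note that $X_i$ and $Y_{i+1},\ldots,Y_j$ determine
$X_j$ and are independent of $V_j$. The chain rule and the Gaussian
maximum-entropy bound give
\[
  I(X_i;Y_{i+1},\ldots,Y_{n})
  \le\textstyle\frac12\sum_{j=i}^{n-1}\log(1+P_j).
\]
Since $X_n\to0$ in $L^2$, the variable $X_i=-\sum_{j>i}U_j$ is almost surely
a function of $(Y_j)_{j>i}$. For $f$ with finite range, martingale
convergence then gives $I(f(X_i);Y_{i+1},\ldots,Y_n)\to H(f(X_i))$, and
\eqref{eq:entropy} follows.

Finally, all terms of $J_\infty$ other than $\E[U_1^2]$ depend on
$\gamma_1$ only through the law of $X_1$. As in \cite{WuVer11}, the
nondecreasing map is the almost surely unique minimizer of
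$\E[(X_1-X_0)^2]$ among maps producing that law.
\end{IEEEproof}

Inequality \eqref{eq:entropy} is a discrete-time relative of the formula of
Guo, Shamai and Verd\'u \cite{GSV05}, which expresses entropy as an
integral of mean-square errors. In original units, it shows that the state
weight charges at least $2cR$ for each nat that controller~1 leaves in the
state.

\section{The Cancellation Threshold}
\label{sec:threshold}

Regard $X_1$ as a function of $Z$, so that a policy can be specified
without reference to $\sigma$. With
\[
  m:=\E[ZX_1],\qquad
  W:=\textstyle\sum_{i\ge1}\bigl(cP_i+\E[U_{i+1}^2]\bigr),
\]
a policy of finite cost has
\begin{equation}
  J_\infty=\sigma^2-2\sigma m+P_1+W .
  \label{eq:split}
\end{equation}

\begin{definition}\label{def:threshold}
The \emph{cancellation threshold} $\sigma_*(c)$ is the infimum of
$(P_1+W)/(2m)$ over policies with $W<\infty$ and $m>0$.
\end{definition}

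By \eqref{eq:split}, cancellation minimizes $J_\infty$ if and only if
$\sigma\le\sigma_*(c)$. Proposition~\ref{prop:linear} and
Theorem~\ref{thm:exist} then give
\begin{equation}
  \lim_{N\to\infty}J_N^*/J_{L,N}^*=1
  \quad\Longleftrightarrow\quad\sigma\le\sigma_*(c),
  \label{eq:iff}
\end{equation}
and above the threshold the limit is less than one.

Our lower bounds use the mass outside the heaviest atom, and a concave
function of it:
\begin{align*}
  \eps(X)&:=1-\max_b\Pr(X=b),\\
  \Psi(\eps)&:=\min\{1,\,2\eps\log(e/\eps)\},\qquad\Psi(0):=0 .
\end{align*}
The function $\Psi$ is continuous, nondecreasing and concave on $[0,1]$,
and first reaches $1$ at a point $\bar\eps<3/16$. Put $\eps_i:=\eps(X_i)$.
Since $\eps(X)\le-\log(1-\eps(X))\le H(X)$, inequality \eqref{eq:entropy}
shows that $\eps_i\to0$ whenever $W<\infty$.

\begin{lemma}\label{lem:corr}
If $W<\infty$, then $m^2\le P_1\Psi(\eps_1)$ and $m\le\sum_{i\ge1}P_i$.
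\end{lemma}

\begin{IEEEproof}
Let $\rho:=\E[\E[Z\given X_1]^2]\le1$, so that $m^2\le P_1\rho$. The
Gaussian rate-distortion bound gives $1-\rho\ge e^{-2H(X_1)}$, whence
$\rho\le2H(X_1)$. By \eqref{eq:entropy}, both $P_1$ and $\rho$ are at most
$\sum_iP_i$, which proves the second claim.

For the first we may assume $0<\eps_1<\bar\eps$. Put $L:=\log(1/\eps_1)>1$,
and let $A$ be the event that $X_1$ differs from its heaviest atom. By
\eqref{eq:Q} and $2Q(1)<1/e$, we have $\Pr(Z^2>u)\le e^{-(u+1)/2}$ for
$u\ge1$. Hence
\[
  \E[Z^2\ind_A]\le\eps_1(2L-1)+\int_{2L-1}^\infty\!e^{-(u+1)/2}du
  =\eps_1(2L+1).
\]
Using $\E[Z\ind_{A^c}]=-\E[Z\ind_A]$ and the Cauchy--Schwarz inequality,
\[
  \rho\le\E[Z^2\ind_A]+\frac{\E[Z\ind_A]^2}{1-\eps_1}
  \le\frac{\eps_1(2L+1)}{1-\eps_1}.
\]
This is at most $\eps_1(2L+2)=\Psi(\eps_1)$, because $\eps_1(2L+2)<1$.
\end{IEEEproof}

\subsection{Regulation on a lattice}

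We must first show that some policy with nonconstant $X_1$ has finite cost.
Any rule that corrects a nonzero state also disturbs a zero state with
positive probability, and it has to be repeated forever. Following the idea
of \cite{Cov69}, we let controllers react only to increasingly rare
observations. Each reaction starts a test whose running sum is kept in the
state, so that a false alarm is almost always undone.

\begin{theorem}[Finite-cost regulation]\label{thm:lattice}
There is a universal constant $C_0$ with the following property. For $h>0$
and an integer $\nu\ge6$, put
\[
  G:=h+1/h,\quad T:=Q^{-1}(3/\nu),\quad\omega:=e^{-hT-h^2/2}.
\]
There is a sequence of rules $U=\gamma(Y)$ such that, from any $h\Z$-valued
state $X$ independent of the future noises, the expected squared actions
sum to at most
\[
  \Delta:=(G\log\nu)^{C_0}\bigl(\E[X^2]+\omega\bigr),
\]
and the expected squares of the resulting states sum to at most
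$\nu\Delta$.
\end{theorem}

\begin{IEEEproof}
Group the controllers into epochs $n=\nu,\nu+1,\ldots$. In epoch $n$ put
\[
  s_n:=Q^{-1}(3/n),\quad B:=4G\log n,\quad l:=\lceil16B^2/h^2\rceil,
\]
and let $M=Dh$ be the least multiple of $h$ exceeding $6B$. Note that
$0\le s_n\le\sqrt{2\log n}$ and $h+s_n\le B$. The epoch has $l+2$
controllers. Each forms $j:=[Y/M]_1$ from its own observation $Y$, and
applies $U=0$ except in the following cases.
\begin{enumerate}
\item If $|Y|>h+s_n$, the first controller \emph{raises a flag} by applying
$U=M-[Y]_h$.
\item If $j\ge1$, each of the next $l$ controllers applies
$U=M\bigl(D+[2(Y-Mj)/h]_1\bigr)$, which lies in $[0,2MD]$.
\item If $1\le j\le1+2lD$, the last controller applies
$U=-Mj-[h(j-1-lD)/(2l)]_h$.
\end{enumerate}
All actions belong to $h\Z$.

Call the epoch \emph{good} if its $l+2$ noises have modulus at most $B$ and
the mean of the $l$ middle ones has modulus less than $h/4$. Consider a
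good epoch. If no flag is raised, the state has modulus at most $2B$, so
all later controllers of the epoch find $j=0$ and nobody acts. If a flag is
raised, the state becomes $M+w$ with $w\in h\Z$ and $|w|\le2B$. From then
on it has the form $Mj+w$ with $j\ge1$, and each controller reads $j$
correctly because $3B<M/2$. The last controller's value of
$h(j-1-lD)/(2l)$ is then the mean of $l$ numbers $w+V$, each rounded with
error at most $h/4$. It differs from $w$ by less than $h/2$, so \emph{a
good epoch with a flag ends at zero}.

Below, $C$ is a universal constant and $K_n$ stands for $(G\log n)^C$, with
$C$ allowed to grow from line to line. The probability $\beta_n$ that epoch
$n$ is not good is at most $(l+3)e^{-B^2/2}$, and $l+3\le CB^4$. Since
$G^2\log^2n$ exceeds both $4\log n$ and $hT+h^2/2$,
\begin{equation}
  \sqrt{\beta_n}\le Ce^{-2G^2\log^2n}\le C\omega n^{-4}.
  \label{eq:bad}
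\end{equation}

Let $\eta_n$ be the probability that epoch $n$ starts from a nonzero state,
$f_n$ the probability that it does so and raises a flag, and
$g_n:=2Q(h+s_n)$, which bounds the probability of a flag from zero. Then
\[
  \eta_{n+1}\le\eta_n-f_n+\beta_n,\qquad f_n\ge3\eta_n/n .
\]
Using $(n+1)^3(1-3/n)\le n^3$ and \eqref{eq:bad} to bound $\eta_n$, and
then summing the first inequality, we get
\begin{equation}
  \eta_n+\textstyle\sum_{i\ge n}f_i\le C(\nu/n)^3(\eta_\nu+\omega).
  \label{eq:eta}
\end{equation}

Whether or not the epoch is good, its first controller leaves a state of
modulus at most $M+B+|V|$, where $V$ is that controller's noise, and all
other actions are bounded by $K_n$. The largest modulus $S_n$ of a state
produced in epoch $n$ is thus at most $K_n+|V|$. Applying the
Cauchy--Schwarz inequality on the event that the epoch is not good, we
obtain $\E[S_n^2\ind_A]\le K_n(\Pr(A)+\sqrt{\beta_n})$ for every event $A$.
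The actions of the epoch vanish outside an event of probability at most
$f_n+g_n+\beta_n$, and its states vanish outside one of probability at most
$\eta_n+g_n+\beta_n$. Each action is a difference of consecutive states.
The two sums in the statement are therefore bounded, respectively, by
\begin{gather*}
  2\E[X^2]+\textstyle\sum_nK_n(f_n+g_n+\omega n^{-4}),\\
  \textstyle\sum_nK_n(\eta_n+g_n+\omega n^{-4}).
\end{gather*}

Summing \eqref{eq:eta} over dyadic blocks gives
$\sum K_nf_n\le K_\nu(\eta_\nu+\omega)$ and
$\sum K_n\eta_n\le\nu K_\nu(\eta_\nu+\omega)$, where
$\eta_\nu\le G^2\E[X^2]$. For the false alarms, fix an integer $i\ge0$ and
consider the $n$ with $T+i\le s_n<T+i+1$. They satisfy
$\log n\le C(T+i+1)^2$, and $g_n\le6\omega e^{-hi}/n$ by \eqref{eq:Q}.
Hence
\[
  \sum_nK_ng_n\le\omega\sum_{i\ge0}e^{-hi}\bigl(G(T+i+2)\bigr)^C
  \le K_\nu\omega ,
\]
which completes the proof.
\end{IEEEproof}

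Theorem~\ref{thm:lattice} lets us continue the two-stage tail construction
of \cite{LuLi26} to an infinite horizon.

\begin{proposition}[Tail policies]\label{prop:tail}
For every $c>0$, $\sigma_*(c)\le1+c/2$.
\end{proposition}

\begin{IEEEproof}
Fix $t>t'>1$. For large $z$, put $h:=tz$ and $\eps:=Q(z)$, and take
\[
  X_1=h\ind_{\{Z>z\}},\qquad U_2=-h\ind_{\{Y_2>t'z\}} .
\]
From $X_2$ onward use Theorem~\ref{thm:lattice} with $\nu=6$, so that
$\omega=e^{-h^2/2}$. Then $P_1=\eps h^2$, $m=h\varphi(z)\ge\eps hz$, and
\begin{align*}
  \E[U_2^2]&\le h^2\bigl(\eps+Q(t'z)\bigr),\\
  P_2&\le h^2\bigl(\eps Q((t-t')z)+Q(t'z)\bigr).
\end{align*}
Since $\log\eps\sim-z^2/2$, each of $Q(t'z)$, $P_2$ and $\omega$ is
$O(\eps e^{-\delta z^2})$ for some $\delta>0$, whereas $(G\log6)^{C_0}$ is
polynomial in $z$. Thus $P_1+W\le(2+c+o(1))\eps h^2$ as $z\to\infty$, and
$\sigma_*(c)\le(1+c/2)t$. Let $t\downarrow1$.
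\end{IEEEproof}

\subsection{Large state weights}

For the converse we show that each stage must pay for any decrease of
$\Psi(\eps_i)$. The next lemma reduces this to states with two values.

\begin{lemma}[Two-point states]\label{lem:two}
Let $0<\eps\le1/5$ and $r:=\eps/(1-\eps)$.

(a) If a Borel function $f:\R\to[0,\infty]$ satisfies
$(1-\eps)f(b)+\eps f(x)\ge a$ for all $x\ne b$, then $\E[f(X)]\ge a$
whenever $\eps(X)\ge\eps$.

(b) Fix a rule $U=\gamma(X+V)$, with $V$ standard normal and independent of
$X$, and a target $b'$. Put $p(x):=\Pr(x+\gamma(x+V)=b')$. Let $X$ equal
$b$ with probability $1-\eps$ and $x\ne b$ otherwise, and write $d:=|x-b|$,
$p:=p(x)$, $\alpha:=1-p(b)$. Suppose that the probability
$\eps':=(1-\eps)\alpha+\eps(1-p)$ of missing the target is less than
$\eps$. Then $\alpha,p\in(0,1)$, $p-\alpha\le d/\sqrt{2\pi}$, and
\begin{gather}
  \E[X^2]\ge(1-r)\eps d^2,\qquad\E[U^2]\ge(1-r)\eps pd^2,
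  \label{eq:twocost}\\
  \log\frac p\alpha\le\frac{d^2}2+d\sqrt{\frac{2(1-p)}{\pi p}} .
  \label{eq:roc}
\end{gather}
\end{lemma}

\begin{IEEEproof}
(a) We may assume $f(b)<a$ for some $b$. Then
$f\ge a':=(a-(1-\eps)f(b))/\eps>f(b)$ away from $b$. Since
$\Pr(X=b)\le1-\eps$, we get $\E[f(X)]\ge(1-\eps)f(b)+\eps a'=a$.

(b) The first bound in \eqref{eq:twocost} follows from
$\Var(X)=\eps(1-\eps)d^2$. The action takes the values $b'-b$ and $b'-x$,
which are $d$ apart, with probabilities at least
$w_1:=(1-\eps)(1-\alpha)$ and $w_2:=\eps p$. Hence
$\E[U^2]\ge d^2w_1w_2/(w_1+w_2)$. As $w_1+w_2=1-\eps'>1-\eps$, we have
$w_1/(w_1+w_2)\ge1-r$, which gives the second bound.

Let $A:=\{y:\gamma(y)=b'-x\}$. Then $\Pr(x+V\in A)=p$ and
$\Pr(b+V\in A)\le\alpha$. The two Gaussian laws are equivalent, and
$\eps'<\eps$ means $\alpha<rp$, so $\alpha,p\in(0,1)$. Their total
variation distance is at most $d/\sqrt{2\pi}$, which bounds $p-\alpha$.
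With $s:=Q^{-1}(p)$ we have $|\E[V\ind_A(x+V)]|\le\varphi(s)$, so Jensen's
inequality gives
\[
  \alpha\ge\E\bigl[e^{-(x-b)V-d^2/2}\ind_A(x+V)\bigr]
  \ge pe^{-d^2/2-d\varphi(s)/p}.
\]
Comparing the planar Gaussian measure of the square $[-|s|,|s|]^2$ with
that of its circumscribed disc gives $(1-2p)^2\le1-e^{-s^2}$. This is
$\varphi(s)^2\le2p(1-p)/\pi$, and \eqref{eq:roc} follows.
\end{IEEEproof}

\begin{lemma}[One-stage inequality]\label{lem:step}
Let $X$ be any real random variable and $U=\gamma(X+V)$, with $V$ standard
normal and independent of $X$. For $(\theta,\mu)=(\frac12,1)$ and for
$(\theta,\mu)=(\frac13,\frac43)$,
\[
  \theta\E[X^2]+(1-\theta)\E[U^2]+\mu\Psi(\eps(X+U))\ge\Psi(\eps(X)).
\]
\end{lemma}

\begin{IEEEproof}
Put $\eps:=\min\{\eps(X),\bar\eps\}$, which we may assume positive, and let
$b'$ maximize $\Pr(X+U=b')$. It suffices to prove
\begin{equation}
  \theta\E[X^2]+(1-\theta)\E[U^2]+\mu\Psi(\eps')\ge\Psi(\eps)
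  \label{eq:goal}
\end{equation}
for all two-point states with masses $1-\eps$ and $\eps$, where $\eps'$ is
the probability of missing $b'$. Indeed, for each affine $\psi\ge\Psi$ on
$[0,1]$, Lemma~\ref{lem:two}(a) then applies to
\[
  f(x)=\theta x^2+(1-\theta)\E[\gamma(x+V)^2]+\mu\psi(1-p(x)),
\]
and $\Psi$ is the infimum of such $\psi$.

If $\eps'\ge\eps$, then \eqref{eq:goal} is immediate. Otherwise
Lemma~\ref{lem:two}(b) applies and $y:=\log(rp/\alpha)>0$. The last term of
\eqref{eq:roc} is at most $\theta d^2(1-p)/(2p)+1/(\pi\theta)$. Combining
this with \eqref{eq:twocost}, the first two terms of \eqref{eq:goal} sum to
at least
\[
  2\eps p(1-r)\bigl(\log(1/r)+y-1/(\pi\theta)\bigr).
\]
Put $L:=\log(1/\eps)$. Since $\eps'=(1-p)\eps+p\eps e^{-y}$, concavity
gives
\[
  \mu\Psi(\eps')\ge(1-p)\Psi(\eps)+2\eps p\mu e^{-y}(1+L+y).
\]
Now $\Psi(\eps)=2\eps(1+L)$ and $L=\log(1/r)+\log(1+r)$. So it is enough to
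show
\begin{multline}
  (1-r)\bigl(y-1/(\pi\theta)\bigr)+\mu e^{-y}(1+L+y)\\
  \ge1+\log(1+r)+r\log(1/r).
  \label{eq:scalar}
\end{multline}

As $\eps<3/16$, we have $r<3/13$ and $1+L>2.67$. The right side of
\eqref{eq:scalar} increases with $r$ in this range and equals
$1.546\ldots$ at $r=3/13$. For both pairs,
$1/(\pi\theta)-\log\mu<0.67$. With $w:=y-\log\mu>-0.29$, the left side is
therefore at least
\[
  (1-r)(w-0.67)+F(w),\qquad F(w):=e^{-w}(2.67+w),
\]
and $F$ is convex for $w>-0.67$. If $w\le0.67$, the tangent to $F$ at $0$
bounds this expression below by $2-0.67w>1.55$. If $w\ge0.67$, use the
tangent at $\log4$, where $F=1.0140\ldots$ and $F'=-0.7640\ldots$. Since
$1-r>10/13>|F'(\log4)|$, the expression is at least
$1.014+0.764(\log4-0.67)>1.56$.
\end{IEEEproof}

\begin{theorem}[Closed form of the threshold]\label{thm:main}
For $c\ge1$, $\sigma_*(c)=1+c/2$. In original units: if $c\ge k^2$, then
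$J_N^*/J_{L,N}^*\to1$ if and only if
\begin{equation}
  P_0\le R\Bigl(1+\frac{c}{2k^2}\Bigr)^2 .
  \label{eq:main}
\end{equation}
Condition \eqref{eq:main} is necessary for every $c>0$.
\end{theorem}

\begin{IEEEproof}
Let $W<\infty$. Apply Lemma~\ref{lem:step} to $X_1$ with the second pair,
and to $X_i$, $i\ge2$, with the first:
\begin{align*}
  \tfrac12P_1+\E[U_2^2]&\ge\tfrac32\Psi(\eps_1)-2\Psi(\eps_2),\\
  P_i+\E[U_{i+1}^2]&\ge2\Psi(\eps_i)-2\Psi(\eps_{i+1}).
\end{align*}
The right sides telescope, and $\eps_i\to0$. For $c\ge1$,
Lemma~\ref{lem:corr} then gives
\begin{align*}
  P_1+W&\ge\tfrac32\bigl(P_1+\Psi(\eps_1)\bigr)
          +(c-1)\textstyle\sum_{i\ge1}P_i\\
       &\ge3m+(c-1)m=(2+c)m .
\end{align*}
Hence $\sigma_*(c)\ge1+c/2$. Proposition~\ref{prop:tail} and \eqref{eq:iff}
give the rest.
\end{IEEEproof}

Take the values $P_0=25$, $R=1$, $k=0.2$ used in \cite{ZhuBas26}. Condition
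\eqref{eq:main} reads $c\ge0.32$, which implies $c\ge k^2$, so the theorem
decides every positive state weight. Linear signaling is asymptotically
optimal for $c\ge0.32$. For $0<c<0.32$ it is beaten by a fixed margin at
all sufficiently long horizons.

\subsection{Small state weights}

When waiting is cheap, the chain can resolve levels much closer together
than the noise, and the closed form fails. Our constructions use the
\emph{slow rule}
\begin{equation}
  U=-h\ind_{\{Y>h+T\}},\qquad T\ge0,
  \label{eq:slow}
\end{equation}
applied $n$ times to a state in $h\Z$. Put $q:=Q(T)$ and
$\omega:=e^{-hT-h^2/2}$. A positive state moves down with probability at
least $q$ per step. By \eqref{eq:Q}, any other state does so with
probability at most $q\omega$. The number $N_0$ of moves from nonpositive
states is thus dominated by a binomial variable, and
\begin{equation}
  \E[N_0]\le\E[N_0^2]\le nq\omega+(nq\omega)^2 .
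  \label{eq:false}
\end{equation}

\begin{theorem}[Order of the threshold]\label{thm:small}
Put $\Lambda:=\log(1/c)$ and $\lambda:=(\log\Lambda)/\Lambda$. There are
universal constants $c_0,C_1>0$ such that, for $0<c<c_0$,
\[
  \lambda/320\le\sigma_*(c)^2\le C_1\lambda ,
\]
and $J_\infty^*\ge\min\{\sigma^2,\lambda/320\}$ for every $\sigma$.
\end{theorem}

\begin{IEEEproof}
Throughout, $c$ is below a sufficiently small universal constant.

\emph{Upper bound.} Take $\nu:=\lceil c^{-1/2}\rceil$, $q:=3/\nu$ and
$T:=Q^{-1}(q)$, so that $T\sim\sqrt\Lambda$. With $A:=2C_0+4$, put
\[
  h:=\frac{A\log\Lambda}{T},\quad
  n:=\Bigl\lceil\frac{A\log\Lambda}{q}\Bigr\rceil,\quad
  z:=\sqrt{\log\Lambda}.
\]
Let $X_1=h\ind_{\{Z>z\}}$, apply \eqref{eq:slow} $n$ times, and continue
with Theorem~\ref{thm:lattice}. With $\eps:=Q(z)$ we have
$P_1=\eps h^2\ge\Lambda^{-2}$. Also $\omega\le\Lambda^{-A}$, so
\eqref{eq:false} gives $h^2\E[N_0^2]=O(\Lambda^{-A})$. The slow phase has
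effort at most $\eps h^2+O(\Lambda^{-A})$ and state cost
$O(cn)=O(c^{1/3})$. It leaves a state of second moment at most
$h^2(e^{-nq}+\E[N_0^2])=O(\Lambda^{-A})$. Since $G\log\nu\le\Lambda^2$ and
$c\nu\le1$, the remaining cost is $O(\Lambda^{2C_0-A})=O(\Lambda^{-4})$.
Thus $P_1+W\le3\eps h^2$, while $m\ge\eps hz$. Hence
$\sigma_*\le3h/(2z)=O(\sqrt\lambda)$.

\emph{Lower bound.} Consider a policy with $W<\infty$. We claim that
\begin{equation}
  W\ge\lambda\Psi(\eps_1)/320 .
  \label{eq:Wlow}
\end{equation}
Lemma~\ref{lem:corr} gives $P_1-2\sigma m\ge-\sigma^2\Psi(\eps_1)$. So
\eqref{eq:split} and \eqref{eq:Wlow} bound $J_\infty$ below by a convex
combination of $\sigma^2$ and $\lambda/320$, which proves both lower bounds
in the theorem.

To prove \eqref{eq:Wlow}, assume $\eps_1>0$ and put
\[
  \eps:=\min\{\eps_1,\tfrac1{10}\},\quad L:=\log(1/\eps),\quad
  \delta^2:=L\lambda/16 .
\]
Then $\Psi(\eps_1)\le5\eps L$, so it suffices to derive a contradiction
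from
\begin{equation}
  W\le\eps\delta^2/4=\eps L\lambda/64 .
  \label{eq:contra}
\end{equation}
Since $\eps L$ and $\lambda$ are at most $1/e$, this implies $W<1/400$.

\emph{Step 1: centering at the heaviest atom.} Let $\tau\ge1$ be the least
index such that $\eps_i\le1/5$ for all $i\ge\tau$. We first check that
$\eps_\tau\ge\eps$, which is clear if $\tau=1$. For $\tau>1$, consider any
two-point state with masses $4/5$ and $1/5$. If $\eps'<3/20$, then
$p-4\alpha>1/4$, so Lemma~\ref{lem:two}(b) gives $d>1/2$ and
$\E[U^2]\ge3/320$. In all cases, $\E[U^2]+\eps'/20\ge3/400$. As
$\eps_{\tau-1}>1/5$, Lemma~\ref{lem:two}(a) yields
$\E[U_\tau^2]+\eps_\tau/20\ge3/400$, and so $\eps_\tau>1/10$.

For $i\ge\tau$, let $b_i$ be the heaviest atom of $X_i$ and put
$D_i:=X_i-b_i$. This is a time-inhomogeneous Markov chain. Both $D_i$ and
$D_{i+1}-D_i$ vanish with probability at least $3/5$, and they differ from
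$X_i$ and $U_{i+1}$ by constants. The general inequality
$\Var(\xi)\ge\Pr(\xi=0)\E[\xi^2]$ gives
\begin{equation}
  W':=\sum_{i\ge\tau}\E\bigl[cD_i^2+(D_{i+1}-D_i)^2\bigr]\le2W .
  \label{eq:Wprime}
\end{equation}

\emph{Step 2: departures from the atom are rare.} The probability that the
chain moves from position $d$ at time $i$ is
\[
  \alpha_i(d):=\Pr\bigl(\gamma_{i+1}(b_i+d+V)\ne b_{i+1}-b_i\bigr).
\]
For $0<|d|\le u$ we have
\begin{equation}
  \alpha_i(d)\le K(u)\alpha_i(0)+\frac{c^2d^2}{2u^2},\quad
  K(u):=e^{2u\sqrt\Lambda+u^2/2}.
  \label{eq:tilt}
\end{equation}
To see this, put $t:=2\sqrt{\Lambda+\log(u/|d|)}$, so that
$|d|t\le2u\sqrt\Lambda$. The likelihood ratio $e^{dV+d^2/2}$ is at most
$K(u)$ unless $dV>|d|t$, an event of probability
$Q(t)\le c^2d^2/(2u^2)$.

Take $u=1/(4\sqrt\Lambda)$, so that $K(u)<2$, and use the balance equation
\[
  \eps_{i+1}-\eps_i=(1-\eps_i)\alpha_i(0)-\Pr(D_i\ne0,\,D_{i+1}=0).
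\]
Bound the arrivals from $|D_i|\le u$ by \eqref{eq:tilt}, and the others by
$\E[(D_{i+1}-D_i)^2]/u^2$. Since $1-3\eps_i\ge2/5$,
\[
  \eps_{i+1}-\eps_i\ge\tfrac25\alpha_i(0)
  -16\Lambda\,\E\bigl[cD_i^2+(D_{i+1}-D_i)^2\bigr].
\]
Summing, with $\eps_i\to0$, gives $\sum_{i\ge\tau}\alpha_i(0)\le80\Lambda W$.

\emph{Step 3: points near the atom are traps.} Now take $u=\delta$. We have
$2\delta\sqrt\Lambda\le(L+\log\Lambda)/4$ and $\delta^2/2\le L/4$, so
$K(\delta)\le\eps^{-1/2}\Lambda^{1/4}$. By Step~2 and \eqref{eq:contra},
\[
  \Gamma:=K(\delta)\sum_{i\ge\tau}\alpha_i(0)
  \le\tfrac54Le^{-L/2}\Lambda^{1/4}\log\Lambda\le\frac\Lambda2-1 .
\]
Moreover $\alpha_i(d)\le1/2$ for $|d|\le\delta$. If $\delta\le1/2$, this
follows from the total variation bound and
$\alpha_i(0)\le\eps_{i+1}/(1-\eps_i)\le1/4$. If $\delta>1/2$, then
$L>4/\lambda$, so $\Gamma\le1/4$, and it follows from \eqref{eq:tilt}.

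Suppose that the chain is at $d$, with $0<|d|\le\delta$, at some time
$i\ge\tau$. Put $n:=\lceil\delta^2/(c^2d^2)\rceil$. By \eqref{eq:tilt}, the
next $n$ probabilities of moving from $d$ sum to at most
$\Gamma+1\le\Lambda/2$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the chain
stays at $d$ for all these steps with probability at least
$e^{-\Lambda}=c$. The conditional expectation of $c\sum_{j\ge i}D_j^2$ is
therefore at least $c\cdot cnd^2\ge\delta^2$.

\emph{Step 4: conclusion.} With probability $\eps_\tau\ge\eps$ the chain
starts away from zero. It reaches zero almost surely, because
$\eps_i\to0$. To do so it must visit $\{0<|d|\le\delta\}$ or make a jump
longer than $\delta$. By Step~3 and the Markov property at the first visit,
the state part of $W'$ is at least $\delta^2$ times the probability of the
first event. The effort part is at least $\delta^2$ times the probability
of the second. Thus $W'\ge\eps\delta^2$, contradicting \eqref{eq:contra}
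and \eqref{eq:Wprime}.
\end{IEEEproof}

As an infimum of affine functions of $c$, the threshold $\sigma_*$ is
concave. The difference $1+c/2-\sigma_*(c)$ is thus convex and nonnegative.
It vanishes for $c\ge1$ and tends to $1$ as $c\to0$. The closed form
therefore holds exactly on a half-line $[c_*,\infty)$, with $0<c_*\le1$.

\begin{proposition}[Unbounded gap]\label{prop:gap}
For every fixed $\sigma>0$, $J_\infty^*\to0$ as $c\to0$. Consequently
\[
  \lim_{c\to0}\ \lim_{N\to\infty}J_{L,N}^*/J_N^*=\infty .
\]
\end{proposition}

\begin{IEEEproof}
Fix $h\in(0,1)$ and take $X_1=[X_0]_h$, at effort at most $h^2/4$. Apply
\eqref{eq:slow} with $n=\lceil T/Q(T)\rceil$ to any fixed square-integrable
$h\Z$-valued state $X$. As $T\to\infty$, we have $nq\to\infty$ and
$nq\omega\to0$. By \eqref{eq:false} and dominated convergence, the
resulting state tends to $\min\{X,0\}$ in $L^2$, and the effort is at most
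$h\E[\max\{X,0\}]+o(1)$. Use one such phase, followed by a mirror-image
phase with its own $T$. This makes the second moment of the state as small
as we wish, in finitely many stages and with effort at most $h\E|X_1|+h$.

In Theorem~\ref{thm:lattice}, $(G\log\nu)^{C_0}\omega\to0$ as
$\nu\to\infty$, since $Q^{-1}(3/\nu)\sim\sqrt{2\log\nu}$. Choosing $\nu$
first and the two slow phases afterwards, we can finish with $\Delta\le h$.
The whole policy does not depend on $c$, has $\sum_iP_i<\infty$, and has
effort at most $h(\sigma+3)$. Let $c\to0$ and then $h\to0$. The last claim
follows from Proposition~\ref{prop:linear} and Theorem~\ref{thm:exist}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

In an infinite Witsenhausen chain with identical stages and a positive
state weight, the first controller must quantize exactly, and the only
linear quantizer is cancellation. Finer quantizers pay off precisely above
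a threshold on the initial variance. In original units the threshold is
$R(1+c/(2k^2))^2$ for $c\ge k^2$, and it is of order
$R\log\log(k^2/c)/\log(k^2/c)$ for small $c/k^2$.

We have not determined the point $c_*$ at which the closed form starts to
hold, or the sharp constant for small weights. Below the threshold our
results concern the limit $N\to\infty$. Whether linear signaling is exactly
optimal there at large finite horizons is open.

\begin{thebibliography}{99}

\bibitem{Wit68}
H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,''
\emph{SIAM J. Control}, vol.~6, no.~1, pp.~131--147, 1968.

\bibitem{MitSah99}
S.~Mitter and A.~Sahai, ``Information and control: Witsenhausen
revisited,'' in \emph{Learning, Control and Hybrid Systems}. London:
Springer, 1999, pp.~281--293.

\bibitem{GPS13}
P.~Grover, S.~Y. Park, and A.~Sahai, ``Approximately optimal solutions to
the finite-dimensional Witsenhausen counterexample,'' \emph{IEEE Trans.
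Autom. Control}, vol.~58, no.~9, pp.~2189--2204, 2013.

\bibitem{WuVer11}
Y.~Wu and S.~Verd\'u, ``Witsenhausen's counterexample: A view from optimal
transport theory,'' in \emph{Proc. 50th IEEE Conf. Decision and Control},
2011, pp.~5732--5737.

\bibitem{ZhuBas26}
Q.~Zhu and T.~Ba\c{s}ar, ``A multistage extension of Witsenhausen's
counterexample with linear signaling,'' arXiv:2611.11181, 2026.

\bibitem{LuLi26}
Y.~Lu and T.~Li, ``Linear optimality in the Witsenhausen's
counterexample,'' arXiv:2610.25853, 2026.

\bibitem{EteTou27}
S.~R. Etesami and B.~Touri, ``Witsenhausen's counterexample: The optimal
controller is either linear or has no closed form,'' arXiv:2612.45026.

\bibitem{LipMar11}
G.~M. Lipsa and N.~C. Martins, ``Optimal memoryless control in Gaussian
noise: A simple counterexample,'' \emph{Automatica}, vol.~47, no.~3,
pp.~552--558, 2011.

\bibitem{ParSah13}
S.~Y. Park and A.~Sahai, ``An approximate solution to the decentralized
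two-controller infinite-horizon scalar LQG problem,'' Parts I and II,
arXiv:1308.5044 and arXiv:1308.5042, 2013.

\bibitem{Cov69}
T.~M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann.
Math. Statist.}, vol.~40, no.~3, pp.~828--835, 1969.

\bibitem{TTW08}
W.~P. Tay, J.~N. Tsitsiklis, and M.~Z. Win, ``On the subexponential decay
of detection error probabilities in long tandems,'' \emph{IEEE Trans. Inf.
Theory}, vol.~54, no.~10, pp.~4767--4771, 2008.

\bibitem{GSV05}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum
mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~4, pp.~1261--1282, 2005.

\end{thebibliography}

\end{document}
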